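# Optimal Rates for Truthful Preference-Based Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner allocates resources among $N$ strategic agents, whose private costs are linear in $d$ features and are revealed only through pairwise comparisons. Landolt et al. (2026) gave a learned Vickrey–Clarke–Groves (VCG) mechanism whose errors in truthfulness, individual rationality, and efficiency are $\tilde{\mathcal O}(T^{2/3})$ after $T$ rounds, with constants exponential in the cost range. We reduce the gain from misreporting, as they define it, to $\tilde{\mathcal O}(d\sqrt T)$, make individual rationality exact, and attain the optimal welfare regret $\tilde{\mathcal O}(Nd\sqrt T)$. The exponential constant disappears, also in the one-shot game, and the preference model need not be known. We then let a misreport change the questions that other agents receive. The gain remains $\tilde{\mathcal O}(\sqrt T)$ if they answer according to any fixed, possibly false, cost parameters. Against arbitrary oblivious answering rules, the optimal rate depends on the feasible set. It is $\tilde\Theta(T^{(2m+2)/(3m+4)})$ for finite unions of $m$-dimensional spheres, which gives $\sqrt T$ for finite sets and approaches $T^{2/3}$ as $m$ grows.

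## 1 INTRODUCTION

A planner who shares out a task among several parties needs to know what each share costs them. Often the parties cannot write these costs down, although they can tell which of two offers they like better.

Demand response is an example. A household may be unable to price a colder living room. It can still say whether today's reduction in heating, with a given compensation, was better than no reduction at all. Since its answers determine later allocations and payments, it also has a reason to distort them.

Landolt et al. (2026) showed that VCG payments computed from learned costs make such distortions nearly unprofitable. Their online mechanism learns only in dedicated exploration rounds, and its three guarantees have order $T^{2/3}$. Learning from the allocations actually deployed should be cheaper. The difficulty is that an agent who influences those allocations also influences what the planner learns about everyone else.

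In this paper, we determine how far the rates can be improved and what this influence costs.

### 1.1 Related work

Without incentives, linear dueling bandits are well understood. Ben Yahmed et al. (2026) obtain regret $\tilde{\mathcal O}(d\sqrt T+\kappa d^3)$, where $\kappa$ is the largest inverse slope of the sigmoid over the range of utility differences. Comparisons that involve a price are related to noisy binary search (Karp and Kleinberg, 2007) and contextual search (Lobel et al., 2018; Chen et al., 2021). Our estimator adapts the online Newton step (Hazan et al., 2007), which Zhang et al. (2016) used to build confidence sets from one-bit feedback. We combine it with uncertainty weighting (He et al., 2022) and the usual analysis of optimism (Abbasi-Yadkori et al., 2011).

With incentives, the exponent $2/3$ goes back to Babaioff et al. (2009) and Devanur and Kakade (2009). For numerical feedback on finitely many allocations, Kandasamy et al. (2023) prove it optimal for reproducing VCG welfare and utilities together. Their optimistic variant has a $\sqrt T$ bound for individual rationality and a $T^{2/3}$ bound for truthfulness. Robertson and Koyejo (2023) study auctions with pairwise feedback. The closest work is Landolt et al. (2026), whose problem we take up and whose bounds are the best we know for it.

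Two other mechanisms are close to ours in design. Chen et al. (2026) freeze payment estimates after initial exploration and continue to allocate optimistically. In their procurement model, producers submit bids and the platform learns values. They obtain regret $\tilde{\mathcal O}(\sqrt T)$ and, under a margin condition, total deviation gain $\tilde{\mathcal O}(T^{3/4})$, with a lower bound for frozen critical payments. In our model the agents control all of the learning data, and our lower bound covers every payment rule. Babaioff et al. (2015) use designated rounds and nested confidence intervals to obtain a monotone bandit algorithm. We borrow both devices in Algorithm 3.

### 1.2 Contributions

- **One-shot game.** We remove the factor $\sqrt\kappa$, which can be exponential in the cost range, from Theorem 1 of Landolt et al. We also replace the Bradley–Terry model by a weaker condition (Theorem 1).
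- **Multi-round game.** We improve all three bounds of their Theorem 2 to $\tilde{\mathcal O}(\sqrt T)$ or better, on every compact feasible set. We also bound the gain when a misreport changes the other agents' data (Theorem 2).
- **Oblivious opponents.** On finite unions of $m$-spheres, we obtain the rate $T^{(2m+2)/(3m+4)}$ against all oblivious answering rules (Theorem 3).
- **Lower bounds.** The efficiency bounds are optimal up to logarithms. The exponent in Theorem 3 and the exponents of the trade-off in Theorem 2 cannot be improved (Theorem 4).

### 1.3 Notation

Let $[N]=\{1,\dots,N\}$, $\|x\|_V^2=x^\top Vx$, and $\sigma(u)=1/(1+e^{-u})$. The unit sphere in $\mathbb R^{m+1}$ is $S^m$. A tilde on asymptotic notation hides logarithmic factors, including those in $1/\delta$.

## 2 BACKGROUND AND PROBLEM FORMULATION

The allocation space $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_N$ and the feasible set $\mathcal F\subseteq\mathcal A$ are compact. Agent $i$ has a cost $c_i:\mathcal A\to\mathbb R_+$, and her utility is her payment minus her cost. We write $J=\sum_jc_j$ and $J_{-i}=\sum_{j\ne i}c_j$, and let $a^*$ minimize $J$ over $\mathcal F$.

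**Assumption 1.** $c_i(a)=\langle\theta_i^*,\phi_i(a)\rangle$, where $\|\theta_i^*\|\le B$ and the known map $\phi_i:\mathcal A\to\mathbb R^d$ is continuous with $\|\phi_i\|\le L$.

**Assumption 2.** Some $a^0\in\mathcal A$, not necessarily feasible, has $\phi_i(a^0)=0$ for every $i$.

Landolt et al. make both assumptions. They use the second only for individual rationality, whereas we use it throughout the multi-round game.

### 2.1 Auctions

Let $\mathcal F_{-i}=\{a\in\mathcal F:\phi_i(a)=0\}$. With known costs, VCG implements $a^*$ and pays agent $i$ the amount $\min_{\mathcal F_{-i}}J_{-i}-J_{-i}(a^*)$. The first term is called the *pivot*. Her utility is then $u_i^*=\min_{\mathcal F_{-i}}J_{-i}-J(a^*)$.

**Assumption 3.** Every $\mathcal F_{-i}$ is nonempty.

This says that the planner can do without any one agent, a property also used in the individual rationality proof of Landolt et al. Our truthfulness and efficiency results do not need it: if $\mathcal F_{-i}$ is empty, replace it by $\mathcal F$.

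### 2.2 Preference model

A query is a triple $(a,a',z)$, where the *price* $z$ is the payment attached to $a$ minus the payment attached to $a'$. The total paid in a round can be chosen independently of this difference. The agent answers $y=1$ if she prefers $a$ and $y=-1$ otherwise. Fix a known $\mu\in(0,1]$.

**Definition 1 (Consistent feedback).** Let $\|\theta\|\le B$. Agent $i$ is *$\theta$-consistent* if, for every history and query,
$$e\cdot\mathbb E[y\mid\text{history, query}]\ge\mu\min\{e^2,|e|\},\qquad e:=z-\langle\theta,\phi_i(a)-\phi_i(a')\rangle.$$
She is *consistent* if this holds for some fixed $\theta$, and *truthful* if it holds for $\theta_i^*$.

The Bradley–Terry model $\Pr(y=1)=\sigma(e)$ has $\mathbb Ey=\tanh(e/2)$, so it satisfies the definition with $\mu=\tanh(1/2)$. The definition also covers probit noise, noiseless answers, and unknown, time-varying rationality parameters that are bounded below. Asymptotic statements treat $\mu$ as a constant.

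### 2.3 Problem formulation

In the *one-shot game*, the planner asks each agent $K$ queries and then chooses one allocation and the payments. In the *multi-round game*, the horizon $T$ is known and there are two kinds of round.

- In an *exploration round*, each agent receives her own query and bears the costs of both alternatives.
- In an *exploitation round*, the planner implements some $a_t\in\mathcal F$ and may ask each agent one query $(a_t,a^0,z)$. The two alternatives together cost $c_i(a_t)+c_i(a^0)=c_i(a_t)$, so the query adds no cost.

The algorithm of Landolt et al. makes no queries of the second kind. In the one-shot game and in exploration rounds, an agent sees only her own queries. Agents do not communicate. We charge exploration at the upper bound $2NBL$ on its social cost, so the welfare regret is
$$R^w(T)=2NBL\,|\mathcal T_{\rm explore}|+\sum_{t\in\mathcal T_{\rm exploit}}\bigl(J(a_t)-J(a^*)\bigr).$$

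The gain of agent $i$ is her total utility under a deviation minus her total utility when truthful. There are two ways to evaluate it.

- The **fixed-data gain** holds the other agents' datasets $\mathcal D_{-i}$ of queries and answers fixed. It replaces $\mathcal D_i$ and recomputes allocations and payments. This is the quantity in the theorems of Landolt et al.
- The **replay gain** plays the whole game again, holding fixed only the other agents' strategies and private random seeds.

Call an agent *oblivious* if her answer is an arbitrary function of the round, the current query, and her seed. When all queries are fixed in advance, as in Landolt et al., the two gains coincide against oblivious agents. When queries follow the allocations, they can differ, so we bound both.

> **Problem:** What are the best attainable rates for truthfulness, individual rationality, and efficiency?

## 3 ONE-SHOT GAME: ALGORITHM AND ANALYSIS

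### 3.1 Algorithm components

**Cost estimation.** A comparison between very unequal options reveals little. We therefore set each price to the estimated cost difference. For a budget of $n$ queries and a failure probability $\delta$, define
$$\Gamma=d\log\Bigl(1+\frac{4B^2L^2n}{d}\Bigr),\qquad \beta^2=1+\frac{\Gamma+2\log(1/\delta)}{\mu^2},\qquad \Lambda(n,\delta)=2\beta^2\Gamma.$$
Thus $\Lambda=\tilde{\mathcal O}(d^2)$, and $\Lambda$ depends only polylogarithmically on $BL$.

Each agent has a separate estimator, and we omit her index. Start from $\theta_1=0$ and $V_1=I/B^2$, and define the *width* $w_k(x)=\beta\|x\|_{V_k^{-1}}$. Given the $k$-th pair, with feature difference $x_k=\phi(a_k)-\phi(a_k')$, ask at the price $z_k=\langle\theta_k,x_k\rangle$. Then update
$$g_k=\frac{x_k}{\max\{1,w_k(x_k)\}},\qquad V_{k+1}=V_k+g_kg_k^\top,\qquad \theta_{k+1}=\Pi_{k+1}\Bigl(\theta_k-\frac{y_k}{\mu}V_{k+1}^{-1}g_k\Bigr).\tag{1}$$
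Here $\Pi_{k+1}$ is the projection onto $\{\|\theta\|\le B\}$ in the norm $\|\cdot\|_{V_{k+1}}$.

**Lemma 1.** *Under Assumption 1, run (1) on at most $n$ adaptively chosen pairs.*

1. *For any answers, $w_k(x)$ is nonincreasing in $k$, and $\sum_k\min\{1,w_k(x_k)\}^2\le\Lambda(n,\delta)$.*
2. *If the agent is $\theta$-consistent, then with probability at least $1-\delta$, $|\langle\theta_k-\theta,x\rangle|\le w_k(x)$ for all iterates $\theta_k$ and all $x$.*

**Query design.** The subroutine $\text{Calibrate}(K)$ runs (1) for $K$ steps, each time on a pair in $\mathcal A\times\mathcal A$ of largest width, with a fixed rule for ties. It returns $\hat c(a)=\langle\theta_{K+1},\phi(a)\rangle$. The matrices $V_k$ do not involve the answers, so the pairs are fixed in advance. Only the prices adapt, and only to the agent's own answers.

**Lemma 2.** *Let $\Lambda=\Lambda(n,\delta)<K\le n$ and $\epsilon=\sqrt{\Lambda/K}$. After $\text{Calibrate}(K)$, every pair has width at most $\epsilon<1$, whatever the answers.*

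Both lemmas are proved in Appendix A. We write $\hat J=\sum_j\hat c_j$ and $\hat J_{-i}=\sum_{j\ne i}\hat c_j$.

### 3.2 Algorithm

**Algorithm 1 (One-shot game).**

1. Obtain $\hat c_i$ from $\text{Calibrate}(K)$ for each agent, with $\Lambda=\Lambda(K,\delta/N)$.
2. Implement $\hat a\in\arg\min_{\mathcal F}\hat J$.
3. Pay $p_i=\epsilon+\min_{\mathcal F_{-i}}\hat J_{-i}-\hat J_{-i}(\hat a)$.

### 3.3 Theoretical guarantees

**Theorem 1.** *Let Assumption 1 hold, let $K>\Lambda$, and let $\epsilon=\sqrt{\Lambda/K}=\tilde{\mathcal O}(d/\sqrt K)$. With probability at least $1-\delta$, Algorithm 1 satisfies:*

1. ***Truthfulness:*** *Both the fixed-data gain and the replay gain are at most $\epsilon$, against arbitrary opponents.*
2. ***Individual rationality:*** *Under Assumption 3, a truthful agent has nonnegative utility, against arbitrary opponents.*
3. ***Efficiency:*** *If all agents are truthful, $J(\hat a)-J(a^*)\le N\epsilon$.*

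The corresponding error in Landolt et al. (their Appendix A.3) is $\tilde{\mathcal O}(d\sqrt{\kappa/K})$, where $\kappa$ can be of order $e^{2BL}$. Our requirement on $K$ agrees with their $K>d(d+1)/2$ up to logarithms.

**Proof idea.** The payment makes agent $i$ want to minimize $\hat J_{-i}+c_i$. Her truthful answers cause the planner to do so within $\epsilon$. Appendix B gives the details.

## 4 MULTI-ROUND GAME: ALGORITHM AND ANALYSIS

### 4.1 Algorithm

The planner calibrates once and then keeps learning from the allocations it implements. Two safeguards limit manipulation. The pivot is computed from calibration data alone, and later estimates are confined to the calibrated confidence band.

**Algorithm 2 (Multi-round game).** Let $\Lambda=\Lambda(T,\delta/(2N))$, choose $K$ with $\Lambda<K\le T$, and set $\epsilon=\sqrt{\Lambda/K}$.

1. In $K$ exploration rounds, run $\text{Calibrate}(K)$ for each agent and pay her $2BL$ per round.
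2. Fix the pivots $h_i=\min_{\mathcal F_{-i}}\hat J_{-i}+(N+1)\epsilon$.
3. For $t=K+1,\dots,T$:
   - Let $b_{j,t}(a)$ be the projection of $\langle\theta_{j,t},\phi_j(a)\rangle-w_{j,t}(\phi_j(a))$ onto $[\hat c_j(a)-\epsilon,\hat c_j(a)+\epsilon]$.
   - Implement $a_t\in\arg\min_{\mathcal F}\sum_jb_{j,t}$ and pay $p_{i,t}=h_i-\sum_{j\ne i}b_{j,t}(a_t)$.
   - Advance every agent's estimator (1) on the pair $(a_t,a^0)$.

### 4.2 Theoretical guarantees

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $W=\sqrt{\Lambda T}=\tilde{\mathcal O}(d\sqrt T)$. Algorithm 2 satisfies each of the following with probability at least $1-\delta$.*

1. ***Truthfulness:***
   - *(a) Against arbitrary opponents, the fixed-data gain is at most $2W$.*
   - *(b) If $q$ opponents use arbitrary strategies and the others are consistent, the replay gain of any given deviation is at most $2NW+2q\epsilon T$.*
2. ***Individual rationality:*** *Under Assumption 3, a truthful agent has nonnegative utility in every round, against arbitrary opponents. If all agents are truthful, her utility in every exploitation round lies in $[u_i^*,u_i^*+4N\epsilon]$.*
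3. ***Efficiency:*** *If all agents are truthful, $R^w(T)\le2NW+2NBLK$.*

*In particular, the choice $K=\lfloor\Lambda+W/\max\{1,BL\}\rfloor+1$ gives*
$$R^w(T)\le4NW+2NBL(\Lambda+1)=\tilde{\mathcal O}\bigl(Nd\sqrt T+NBLd^2\bigr).$$

With this choice, the comparison is as follows.

| | Landolt et al., Theorem 2 | Theorem 2 |
|---|---|---|
| Fixed-data gain | $\tilde{\mathcal O}(dT^{2/3})$ | $\tilde{\mathcal O}(d\sqrt T)$ |
| Loss of a truthful agent | $\tilde{\mathcal O}(dT^{2/3})$ | $0$ |
| Welfare regret | $\tilde{\mathcal O}(NdT^{2/3})$ | $\tilde{\mathcal O}(Nd\sqrt T)$ |
| Dependence of the leading term on $BL$ | exponential | polylogarithmic |

Part 1(b) with $q=0$ makes truthfulness an $\tilde{\mathcal O}(Nd\sqrt T)$-approximate ex post equilibrium. The deviating agent may plan over the whole horizon, and the others may hold to false parameters.

The $\sqrt T$ tuning has two costs. First, for $q>0$ the replay bound is $\tilde{\mathcal O}(T^{3/4})$, which exceeds the $T^{2/3}$ that Landolt et al. obtain against oblivious opponents. Taking $K\asymp T^{2/3}$ recovers their exponent, and Section 5 shows that this trade-off is unavoidable. Second, our bound on the total subsidy relative to VCG is also $\tilde{\mathcal O}(T^{3/4})$.

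The $\sqrt T$ rates do not rely on that subsidy. With the ordinary pivot $\min_{\mathcal F_{-i}}\sum_{j\ne i}b_{j,t}$, parts 1(a) and 3 remain true and a truthful agent loses at most $2W$, although we then make no claim on the replay gain. Nor do the rates rely on prices. For Bradley–Terry agents, all our upper bounds hold with $z=0$ if $\mu$ is replaced by $\sigma'(2BL)$ (Appendix A.3).

**Proof idea.** A truthful agent's bid $b_{i,t}$ lies below her cost, by at most twice the width. The planner therefore maximizes her utility up to twice the width of the implemented allocation, and these widths sum to at most $W$. For the replay gain, we compare both plays with a benchmark that she cannot influence. The proof is in Appendix C.

### 4.3 Oblivious opponents

An oblivious opponent may answer as though a small region of $\mathcal F$ were unusually cheap. Agent $i$ can then profit by steering the planner there. How well the planner can defend itself depends on how many such regions there are.

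**Definition 2.** $\mathcal F$ is *$m$-spherical* if it is a finite union of pieces $\pi(S^m)$, where each $\phi_j\circ\pi$ is the restriction of an affine map.

Constant maps are allowed. Every finite feasible set is $0$-spherical, including the one in the experiments of Landolt et al. Set
$$\alpha=\frac{2m+2}{3m+4}<\frac23,\qquad r=T^{-1/(3m+4)}.$$

Take a maximal $r$-separated subset of $S^m$. Each of its points $x$ and each piece $\pi$ give a *cell* $C=\pi(\{x'\in S^m:\|x'-x\|\le r\})$ with *centre* $a_C=\pi(x)$. These $M=\Theta(r^{-m})$ cells cover $\mathcal F$. Let
$$\Lambda=\Lambda\Bigl(T,\frac{\delta}{N(M+1)}\Bigr),\quad K=\lfloor\Lambda+T^\alpha\rfloor+1,\quad\epsilon=\sqrt{\Lambda/K},\quad\omega_n=\sqrt{\frac{\Lambda}{\max\{n,K\}}}.$$

For each agent $j$ and cell $C$, the planner keeps an interval for the residual $(c_j-\hat c_j)(a_C)$, initially $[-\epsilon,\epsilon]$. A separate copy of (1) is run on the single pair $(a_C,a^0)$. After its $n$-th answer, for $n>K$, the planner takes the interval of radius $\omega_n$ around this copy's estimate of $c_j(a_C)$ minus $\hat c_j(a_C)$. The new interval is the image of this one under projection onto the previous interval.

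For any answers, these intervals are nonempty and nested, and they have length at most $2\omega_n$ after $n$ answers. Let $\ell_{j,C}$ denote the left endpoint.

**Algorithm 3 (Reserved queries).**

1. Perform steps 1 and 2 of Algorithm 2 with the parameters above. Declare all cells active.
2. Split the remaining rounds into cycles of length $M$. In each cycle, reserve one round for each cell, in a fixed order.
3. At the start of cycle $n$, compute $S_C=\min_C\hat J+\sum_j\ell_{j,C}$ for each active cell. Let $C^\circ$ minimize it. Permanently deactivate every cell with $S_C>S_{C^\circ}+2N\omega_{n-1}$.
4. In the round $t$ reserved for $C$:
   - If $C$ is active, set $C_t=C$, implement $a_t=a_C$, and query every agent on $(a_C,a^0)$.
   - Otherwise, set $C_t=C^\circ$, implement $a_t\in\arg\min_{C^\circ}\hat J$, and ask nothing.
   - Pay $p_{i,t}=h_i-\sum_{j\ne i}\bigl(\hat c_j(a_t)+\ell_{j,C_t}\bigr)$, using the endpoints from the start of the cycle.

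**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\mathcal F$ be $m$-spherical, and let $T\ge\max\{K,M\}$. With probability at least $1-\delta$, Algorithm 3 satisfies:*

1. ***Truthfulness:*** *Against arbitrary oblivious opponents, the replay gain of every deviation is $\tilde{\mathcal O}(T^\alpha)$.*
2. ***Individual rationality:*** *Under Assumption 3, a truthful agent facing such opponents has total utility at least $-\tilde{\mathcal O}(T^\alpha)$.*
3. ***Efficiency:*** *If all agents are truthful, $R^w(T)=\tilde{\mathcal O}(T^\alpha)$.*

*The constants depend only on $N,d,B,L,\mu,m$ and the number of pieces.*

**Proof idea.** Agent $i$ can cancel the remaining queries of a cell, but she cannot alter or reschedule them. Her opponents' answers therefore define one fixed table, which the planner reads in part. The nested intervals let the planner optimize against the whole table. Curvature makes it cheap to query a centre instead of the best point of its cell. The proof is in Appendix D.

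## 5 LOWER BOUNDS

In this section, truthful agents follow the Bradley–Terry model. A mechanism may be any randomized, adaptive procedure within the protocol of Section 2.3, with any integrable payments.

**Theorem 4.** *The following hold on instances satisfying Assumptions 1 and 2.*

1. ***Efficiency:*** *Let $d\ge2$ and $K,T\ge d^2/4$. There are features and a feasible set with $B=L=\sqrt2$ on which every one-shot mechanism has worst-case expected gap at least $N(d-1)/(4\sqrt K)$, and every multi-round mechanism has worst-case expected regret at least $N(d-1)\sqrt T/4$.*
2. ***Truthfulness against efficiency:*** *For each $m\ge0$ there are a constant $c>0$ and an $m$-spherical instance with $N=2$, $d=m+3$, $B=6$, $L=\sqrt2$ that has the following property. Let $T\ge2$ and $1\le R\le T$. Suppose a mechanism has expected regret at most $R$ for all truthful profiles, and expected replay gain at most $G$ for all costs, deviations, and oblivious opponents. Then*
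$$G+R\ge\frac{c}{\log T}\cdot\frac{T}{\sqrt R}\Bigl(\frac RT\Bigr)^{1/(m+2)}.\tag{2}$$

Applying (2) with $R$ enlarged to $\max\{G,R\}$ gives $\max\{G,R\}=\Omega(T^\alpha/\log T)$. Our mechanisms have bounded payments, so their guarantees hold in expectation when $\delta=1/T$. Hence the exponent in Theorem 3 is optimal.

As $m$ grows, the exponent in (2) approaches that of $T/\sqrt R$. This matches the term $\epsilon T$ of Theorem 2 with $K\asymp R$. In particular, for $m\ge1$, regret $\tilde{\mathcal O}(\sqrt T)$ forces a replay gain of $\tilde\Omega(T^{3/4-1/(2m+4)})$ against some oblivious opponent.

**Proof idea.** Part 1 is the standard hypercube argument (Lattimore and Szepesvári, 2020). In part 2, the opponent hides a discount in a small cap. An efficient mechanism cannot find it unaided, but it must respond to the discount when agent 1 directs it there. We sum the gains around a cycle of deviations, so that payments cancel, as in the cyclic monotonicity condition of Rochet (1987). The proof is in Appendix E.

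## 6 CONCLUSION

Preference feedback supports a learned VCG mechanism with optimal $\sqrt T$ welfare regret, exact individual rationality, and no exponential constants. The gain from misreporting is also of order $\sqrt T$ when the other agents' data are held fixed or those agents are consistent. Against all oblivious opponents, the optimal exponent on $m$-spherical sets is $(2m+2)/(3m+4)$, so no single exponent below $2/3$ serves all instances.

The optimal exponent for other geometries remains open. Our algorithms also assume a known horizon and exact optimization over allocations, and it would be useful to remove both requirements.

# Supplementary Material

## A Technical results

### A.1 Proof of Lemma 1

**Widths.** Since $V_{k+1}\succeq V_k$, the widths are nonincreasing. Put $\nu_k=\|g_k\|_{V_k^{-1}}^2$. The matrix determinant lemma, the AM–GM inequality, and $\|g_k\|\le2L$ give
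$$\sum_k\log(1+\nu_k)=\log\det\Bigl(I+B^2\sum_kg_kg_k^\top\Bigr)\le\Gamma.\tag{3}$$
By the definition of $g_k$, we have $\beta^2\nu_k=\min\{1,w_k(x_k)\}^2$. In particular $\nu_k\le1$, so $\nu_k\le2\log(1+\nu_k)$. Part 1 follows from (3).

**Confidence.** Define
$$Z_k=\|\theta_k-\theta\|_{V_k}^2,\qquad e_k=\langle\theta_k-\theta,x_k\rangle,\qquad\rho_k=\langle\theta_k-\theta,g_k\rangle.$$
By the choice of price, $e_k$ is the quantity $e$ of Definition 1. Let $\mathbb E_k$ condition on the history and the $k$-th query, and set
$$\xi_k=y_k-\mathbb E_ky_k,\qquad D_k=-\rho_k^2-2\xi_k\rho_k/\mu.$$
Since $y_k\in[-1,1]$, Hoeffding's lemma gives $\mathbb E_k\exp(\mu^2D_k/2)\le1$. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{l\le k}D_l\le\frac{2\log(1/\delta)}{\mu^2}\quad\text{for all }k.\tag{4}$$

The projection does not increase the $V_{k+1}$-distance to $\theta$. Also, $\|g_k\|^2_{V_{k+1}^{-1}}=\nu_k/(1+\nu_k)\le\log(1+\nu_k)$. Expanding the square therefore gives
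$$Z_{k+1}\le Z_k+\rho_k^2-\frac{2y_k\rho_k}{\mu}+\frac{\log(1+\nu_k)}{\mu^2}.$$
Suppose $Z_k\le\beta^2$. Then $|e_k|\le w_k(x_k)$, and hence $|\rho_k|\le\min\{|e_k|,1\}$. Definition 1 yields
$$\rho_k\mathbb E_ky_k\ge\mu|\rho_k|\min\{|e_k|,1\}\ge\mu\rho_k^2.$$
Consequently, $Z_{k+1}\le Z_k+D_k+\mu^{-2}\log(1+\nu_k)$.

Since $Z_1\le1$, induction using (3) and (4) shows that $Z_k\le\beta^2$ for all $k$. The Cauchy–Schwarz inequality gives part 2. ∎

### A.2 Proof of Lemma 2

For every feature difference $x$ and every $k\le K$, we have $w_{K+1}(x)\le w_k(x)\le w_k(x_k)$. Lemma 1 gives $K\min\{1,w_{K+1}(x)\}^2\le\Lambda<K$. Hence $w_{K+1}(x)\le\sqrt{\Lambda/K}$. ∎

The same argument shows that $n>\Lambda$ queries on a single pair reduce the width of that pair to at most $\sqrt{\Lambda/n}$.

### A.3 Queries without prices

The proof of Lemma 1 uses only that $y_k\in[-1,1]$ and $e_k\mathbb E_ky_k\ge\mu\min\{e_k^2,|e_k|\}$. For a Bradley–Terry agent queried with $z_k=0$, replace $y_k$ in (1) by
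$$\mathbf 1\{y_k=1\}-\sigma(-\langle\theta_k,x_k\rangle).$$
By the mean value theorem, its conditional mean is $\sigma'(\zeta)e_k$ for some $|\zeta|\le2BL$. Both properties therefore hold with $\mu=\sigma'(2BL)$.

## B Proof of Theorem 1

Work on the event that Lemma 1(2) holds for all truthful agents. It has probability at least $1-\delta$. By Lemma 2, each truthful agent satisfies
$$|(c_i-\hat c_i)(a)-(c_i-\hat c_i)(a')|\le\epsilon\quad\text{for all }a,a'\in\mathcal A.\tag{5}$$
Since $\hat a$ minimizes $\hat J$, it follows that
$$\hat J_{-i}(\hat a)+c_i(\hat a)\le\hat J_{-i}(a)+c_i(a)+\epsilon\quad\text{for all }a\in\mathcal F.\tag{6}$$

**Truthfulness.** A deviation leaves the other agents' data unchanged, and with them $\hat J_{-i}$ and the pivot. Apply (6) to the allocation that the deviation produces.

**Individual rationality.** Apply (6) to a minimizer of $\hat J_{-i}$ over $\mathcal F_{-i}$, where $c_i$ vanishes. This gives $p_i\ge c_i(\hat a)$.

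**Efficiency.** Summing (5) over the agents gives $J(\hat a)-J(a^*)\le\hat J(\hat a)-\hat J(a^*)+N\epsilon\le N\epsilon$. ∎

## C Proof of Theorem 2

The exploration pairs and payments do not depend on any answers. Exploration therefore contributes nothing to either gain. Utilities in those rounds are nonnegative, because a pair costs at most $2BL$. From now on, $t>K$.

Write $\bar w_{j,t}=w_{j,t}(\phi_j(a_t))$. Under Assumption 2, $\phi_j(a)$ is the feature difference of the pair $(a,a^0)$. Lemmas 1(1) and 2 and the Cauchy–Schwarz inequality give, for arbitrary answers,
$$\bar w_{j,t}\le\epsilon,\qquad\sum_t\bar w_{j,t}\le W.\tag{7}$$
By construction, $|b_{j,t}-\hat c_j|\le\epsilon$ always holds.

Suppose agent $j$ is consistent, with associated cost function $\tilde c_j$, and that the event of Lemma 1(2) holds. Then $\tilde c_j(a)$ lies in $[\hat c_j(a)-\epsilon,\hat c_j(a)+\epsilon]$. The projection defining $b_{j,t}(a)$ therefore lands between the lower confidence bound and $\tilde c_j(a)$. Hence
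$$0\le\tilde c_j(a)-b_{j,t}(a)\le2w_{j,t}(\phi_j(a))\quad\text{for all }a.\tag{8}$$
Each claim involves at most $2N$ such events, one per agent and play. We assume that they hold.

For a truthful agent $i$, (8) and the choice of $a_t$ give, for every $a\in\mathcal F$,
$$\begin{aligned}u_{i,t}&=h_i-\sum_jb_{j,t}(a_t)-(c_i-b_{i,t})(a_t)\\&\ge h_i-\sum_{j\ne i}b_{j,t}(a)-c_i(a)-2\bar w_{i,t}.\end{aligned}\tag{9}$$

**Truthfulness (a).** With $\mathcal D_{-i}$ fixed, $h_i$ and the functions $b_{j,t}$ for $j\ne i$ are fixed. Take $a$ in (9) to be the allocation computed from the altered dataset. The gain in round $t$ is then at most $2\bar w_{i,t}$. Summing with (7) gives $2W$.

**Truthfulness (b).** During calibration, opponents observe nothing that depends on agent $i$. So $h_i$ and the functions $\hat c_j$ for $j\ne i$ agree in the two plays. Set $\tilde c_j=\hat c_j$ for each of the $q$ arbitrary opponents, and define
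$$H=h_i-\min_{\mathcal F}\Bigl(c_i+\sum_{j\ne i}\tilde c_j\Bigr).$$
This number is common to both plays.

In the truthful play, apply (9) at the minimizer. Consistent opponents have $b_{j,t}\le\tilde c_j$, and the others have $b_{j,t}\le\tilde c_j+\epsilon$. Thus
$$u_{i,t}\ge H-q\epsilon-2\bar w_{i,t}.$$
In the deviating play, marked by primes, the lower bounds on the opponents' bids give
$$u'_{i,t}=h_i-c_i(a_t')-\sum_{j\ne i}b'_{j,t}(a_t')\le H+q\epsilon+2\sum_{j\ne i}\bar w'_{j,t}.$$
Subtracting and summing with (7) gives $2NW+2q\epsilon T$.

**Individual rationality.** In (9), let $a$ minimize $\hat J_{-i}$ over $\mathcal F_{-i}$. Then
$$u_{i,t}\ge(N+1)\epsilon-(N-1)\epsilon-2\epsilon=0.$$
If all agents are truthful, then $2\epsilon\le h_i-\min_{\mathcal F_{-i}}J_{-i}\le2N\epsilon$. Taking $a=a^*$ in (9) gives $u_{i,t}\ge h_i-J(a^*)-2\epsilon\ge u_i^*$. In the other direction, (7) and (8) give
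$$u_{i,t}\le h_i-J(a_t)+2(N-1)\epsilon\le u_i^*+4N\epsilon.$$

**Efficiency.** By (8) and the choice of $a_t$,
$$J(a_t)-2\sum_j\bar w_{j,t}\le\sum_jb_{j,t}(a_t)\le\sum_jb_{j,t}(a^*)\le J(a^*).$$
Sum over $t$ and add the exploration charge $2NBLK$. ∎

For the variant with the ordinary pivot, the proofs of 1(a) and 3 are unchanged. Applying (9) at the allocation that attains this pivot gives $u_{i,t}\ge-2\bar w_{i,t}$, so the total loss is at most $2W$.

## D Proof of Theorem 3

As in Appendix C, exploration contributes no gain, nonnegative utility, and regret $2NBLK$. Work on the event that Lemma 1(2) holds, in the truthful play, for all $M+1$ estimators of each truthful agent. It has probability at least $1-\delta$.

The parameters are chosen so that
$$K,\quad T\epsilon r,\quad\sqrt{\Lambda MT},\quad Tr^{m+2}\quad\text{are all }\tilde{\mathcal O}(T^\alpha).\tag{10}$$
Write $\omega(t)=\omega_{n-1}$ when round $t$ lies in cycle $n$. There are at most $2T/M$ cycles, and $\omega_{n-1}\le\sqrt{2\Lambda/n}$. Therefore
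$$\sum_t\omega(t)=\mathcal O\bigl(\sqrt{\Lambda MT}\bigr).\tag{11}$$

**Reference values.** For each agent $j$ and cell $C$, we define a number $v_{j,C}$ that lies in all of their intervals.

For an agent treated as truthful, let $v_{j,C}=(c_j-\hat c_j)(a_C)$. It lies in $[-\epsilon,\epsilon]$ by (5) with $a'=a^0$. It remains in every later interval by Lemma 1(2) and the last sentence of Appendix A.2. On each piece, $c_j-\hat c_j$ is affine in $x\in S^m$ and has oscillation at most $\epsilon$. Its gradient thus has norm at most $\epsilon/2$, which gives
$$|c_j(a)-\hat c_j(a)-v_{j,C}|\le\epsilon r\quad\text{for }a\in C.\tag{12}$$

For an oblivious opponent, fix her seed and imagine that $C$ is queried in every round reserved for it. Let $v_{j,C}$ be the left endpoint of the final interval. In an actual play, $C$ is queried in an initial segment of these rounds. Each price depends only on her earlier answers for $C$. By induction, the actual queries, answers, and intervals form an initial segment of the imagined ones. Hence $v_{j,C}$ does not depend on agent $i$'s strategy, and it lies in every actual interval of either play.

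In the truthful play, define
$$\Psi(C,a)=\hat J(a)+\sum_jv_{j,C}\quad(a\in C),\qquad\Psi_C=\min_{a\in C}\Psi(C,a),\qquad\Psi^*=\min_C\Psi_C.$$
We first prove that
$$E:=\sum_t\bigl(\Psi(C_t,a_t)-\Psi^*\bigr)=\tilde{\mathcal O}(T^\alpha).\tag{13}$$

**Elimination.** At the start of cycle $n$, each active cell has been queried $n-1$ times. It therefore satisfies $S_C\le\Psi_C\le S_C+2N\omega_{n-1}$. A cell attaining $\Psi^*$ is never deactivated, since its score is at most $\Psi^*\le\Psi_{C^\circ}\le S_{C^\circ}+2N\omega_{n-1}$. In particular, $S_{C^\circ}\le\Psi^*$. Every cell that survives step 3 thus satisfies
$$\Psi_C\le\Psi^*+4N\omega_{n-1}.\tag{14}$$
Since $|v_{j,C}|\le\epsilon$ and $\omega_{n-1}\le\epsilon$, it also satisfies
$$\min_C\hat J\le\min_{\mathcal F}\hat J+6N\epsilon.\tag{15}$$

**Cost of querying centres.** Let $\eta_C=\hat J(a_C)-\min_C\hat J$. If $m=0$, cells are single points and $\eta_C=0$. Suppose $m\ge1$.

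On a piece, $\hat J\circ\pi$ is affine and bounded by $NBL$ in absolute value. Hence, for some $x^*\in S^m$ and $0\le s\le NBL$,
$$\hat J(\pi(x))=\hat J(\pi(x^*))+\tfrac s2\|x-x^*\|^2.$$
If the net point of $C$ is at distance $D$ from $x^*$, then
$$\eta_C\le\tfrac s2\bigl(D^2-(D-r)_+^2\bigr)\le sDr.$$

By volume comparison, $\mathcal O((D/r)^m)$ net points lie within distance $D\ge r$ of $x^*$. The cells with $D\le2r$ therefore contribute $\mathcal O(r^2)$ in total.

For a surviving cell with $D>2r$, (15) gives $\frac s2(D/2)^2\le6N\epsilon$, so $\eta_C\le48N\epsilon r/D$. Each dyadic range of $D\in(2r,2]$ contributes
$$\mathcal O\bigl((D/r)^m\,\epsilon r/D\bigr)=\mathcal O(M\epsilon r),$$
where we used $m\ge1$. There are $\mathcal O(\log T)$ ranges and finitely many pieces. In each cycle, the sum of $\eta_C$ over surviving cells is thus $\mathcal O(r^2+M\epsilon r\log T)$.

In a round with a query, $\Psi(C_t,a_t)=\Psi_{C_t}+\eta_{C_t}$. In any other round, $\Psi(C_t,a_t)=\Psi_{C_t}$. Using (11), (14), and $M=\Theta(r^{-m})$, we obtain
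$$E=\mathcal O\bigl(\sqrt{\Lambda MT}+Tr^{m+2}+T\epsilon r\log T\bigr).$$
Together with (10), this proves (13).

**Truthfulness.** The function
$$\tilde\Psi(C,a)=c_i(a)+\sum_{j\ne i}\bigl(\hat c_j(a)+v_{j,C}\bigr)$$
and the pivot $h_i$ are the same in both plays. By (12), $|\tilde\Psi-\Psi|\le\epsilon r$. In either play, $C_t$ is active and $a_t\in C_t$, so
$$u_{i,t}=h_i-\tilde\Psi(C_t,a_t)+\sum_{j\ne i}(v_{j,C_t}-\ell_{j,C_t}),$$
where the last sum lies in $[0,2N\omega(t)]$. The deviating play therefore gives at most $h_i-\Psi^*+\epsilon r+2N\omega(t)$ in round $t$. The truthful play gives
$$u_{i,t}\ge h_i-\Psi(C_t,a_t)-\epsilon r.\tag{16}$$
The gain is at most $E+2T\epsilon r+2N\sum_t\omega(t)=\tilde{\mathcal O}(T^\alpha)$.

**Individual rationality.** Since $\hat c_i$ vanishes on $\mathcal F_{-i}$,
$$\Psi^*\le\min_{\mathcal F_{-i}}\hat J_{-i}+N\epsilon=h_i-\epsilon.$$
As $r\le1$, summing (16) shows that the total utility is at least $-E$.

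**Efficiency.** Use the truthful reference values for every agent. By (12), $|\Psi(C,a)-J(a)|\le N\epsilon r$ for $a\in C$. The cells cover $\mathcal F$, so
$$R^w(T)\le2NBLK+E+2NT\epsilon r=\tilde{\mathcal O}(T^\alpha).\qquad∎$$

## E Proof of Theorem 4

We use Pinsker's inequality, the chain rule for relative entropy, and two further facts. First, since $\sigma'\le1/4$,
$$\mathrm{KL}\bigl(\mathrm{Ber}(\sigma(u))\,\|\,\mathrm{Ber}(\sigma(u'))\bigr)\le(u-u')^2/8.\tag{17}$$
Second, for any random variable $f\in[0,1]$,
$$\mathbb E_Qf\le2\mathbb E_Pf+2\,\mathrm{KL}(P\|Q).\tag{18}$$
Indeed, the densities satisfy $q\le2p+2(\sqrt p-\sqrt q)^2$, and $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(P\|Q)$.

### E.1 Efficiency

Let $n=d-1$, $\mathcal A_j=\{\pm1\}^n\cup\{0\}$, and $\mathcal F=(\{\pm1\}^n)^N$. Set $\phi_j(a)=(1,a_j/\sqrt n)$ if $a_j\ne0$, and $\phi_j(a)=0$ otherwise.

Let $\gamma=1/(2\sqrt K)$. Draw independent uniform vectors $v_j\in\{\pm1\}^n$ and put $\theta_j^*=(1,\gamma\sqrt n\,v_j)$. On $\mathcal F$, the cost is $1+\gamma\langle v_j,a_j\rangle$. Since $\gamma n\le1$, costs are nonnegative and $\|\theta_j^*\|\le\sqrt2$.

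Flipping one coordinate of $v_j$ changes the logit of each of agent $j$'s answers by at most $4\gamma$. By (17), the two laws of the transcript have relative entropy at most $2K\gamma^2=1/2$, and hence total variation distance at most $1/2$. Each of the $Nn$ coordinates of the allocation is therefore wrong with probability at least $1/4$. A wrong coordinate costs $2\gamma$, so the expected gap is at least $Nn/(4\sqrt K)$.

For the multi-round game, take $K=T$. Associate a fixed feasible allocation with each exploration round. Its gap is at most $2N$, which is below the charge $2NBL=4N$. The one-shot bound applies to every round, and summing gives $Nn\sqrt T/4$. ∎

### E.2 Truthfulness against efficiency

**Instance.** Let $\mathcal A_1=\mathcal A_2=S^m\cup\{\star,0\}$ and $\mathcal F=\{(x,x):x\ne0\}$. Set $\phi_j(a)=\psi(a_j)\in\mathbb R\times\mathbb R\times\mathbb R^{m+1}$, where
$$\psi(0)=0,\qquad\psi(\star)=(1,0,0),\qquad\psi(x)=(0,1,x)\quad\text{for }x\in S^m.$$

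Let $r=(R/T)^{1/(m+2)}\le1$. By volume comparison, there are $M\ge c_0^2r^{-m}$ disjoint caps $C_v=\{x\in S^m:\|x-v\|<r\}$, where $c_0\in(0,1/2]$ depends only on $m$. Let $\Delta$ be the largest integer power of two with $\Delta\le c_0r/\sqrt R$. Then
$$T\Delta^2\le M,\qquad\Delta^2R/r^2\le1/4,\qquad\Delta\ge\frac{c_0r}{2\sqrt R}\ge\frac{c_0}{2\sqrt T}.\tag{19}$$

The following functions all equal $0$ at $0$ and $1$ at $\star$. On the sphere they are
$$f_\tau(x)=1+\tau,\qquad g_v(x)=2+\tfrac34\Delta-\langle v,x\rangle,\qquad o_v(x)=1-\Delta\mathbf 1\{x\in C_v\}.$$
For $-1\le\tau\le4$, both $f_\tau$ and $g_v$ are nonnegative linear costs with parameter norm at most $6$.

Agent 2 answers according to the Bradley–Terry model with the nonlinear cost $o_v$. This is an oblivious rule. We write $\mathbb E_v$ for expectations against it.

**A cycle of deviations.** Let $\tau_l=4\cdot2^{-l}$ for $l=0,\dots,n$, where $\tau_n=\Delta/4$. By (19), $n=\mathcal O(\log T)$. Consider the $n+2$ deviations in which each of the following types of agent 1 answers as the next one would:
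$$f_{\tau_0}\to f_{\tau_1}\to\dots\to f_{\tau_n}\to g_v\to f_{\tau_0}.$$

When she answers as type $f$, let $P_f$ be her expected total payment. Let $X_f$ be the expected counting measure of the allocations she bears, with two allocations per exploration round. The expected gain of type $f$ from imitating $f'$ is
$$\Bigl(P_{f'}-\int f\,dX_{f'}\Bigr)-\Bigl(P_f-\int f\,dX_f\Bigr).$$
The payments cancel around the cycle. Writing $f^-$ for the predecessor of $f$, we obtain
$$(n+2)G\ge\sum_f\int(f-f^-)\,dX_f.$$

All these differences vanish at $0$ and $\star$. On the sphere,
$$f_{\tau_0}-g_v\ge0,\qquad f_{\tau_l}-f_{\tau_{l-1}}=-\tau_l,\qquad g_v-f_{\tau_n}\ge\Delta/2.$$
Let $Y_l$ and $Y_g$ count the sphere allocations that agent 1 bears when she answers as $f_{\tau_l}$ and as $g_v$, respectively. Both lie in $[0,2T]$, and
$$(n+2)G\ge\frac\Delta2\,\mathbb E_vY_g-\sum_{l=1}^n\tau_l\,\mathbb E_vY_l.\tag{20}$$

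**The cap is not found unaided.** Fix $l$. Compare with the truthful profile $(f_{\tau_l},f_0)$, in which agent 2 has cost $1$ everywhere on $\mathcal F$. This profile does not depend on $v$, and its optimum is $\star$.

Exploiting on the sphere incurs regret $\tau_l$, and an exploration round is charged $2NBL\ge2\tau_l$. Under this profile, the expectation of $Y_l$ is therefore at most $R/\tau_l$. So is the expected number of queries to agent 2 that involve a sphere point.

Replacing $f_0$ by $o_v$ changes a logit by at most $\Delta$, and only for queries that involve $C_v$. Each query involves at most two caps. By (17) and (19), the relative entropy of the truthful law with respect to the law against $o_v$, averaged over the $M$ caps, is at most
$$\frac{\Delta^2}{8}\cdot\frac{2R}{M\tau_l}\le\frac{R}{4T\tau_l}.$$
Applying (18) to $Y_l/(2T)$ shows that the average of $\mathbb E_vY_l$ over the caps is at most $3R/\tau_l$. We may therefore fix $v$ with
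$$\sum_{l=1}^n\tau_l\,\mathbb E_vY_l\le3nR.\tag{21}$$

**The discount is used when agent 1 points to it.** Compare with the truthful profile $(g_v,f_{-\Delta})$. Its social cost is $2$ at $\star$ and $2-\Delta/4+\|x-v\|^2/2$ at $x\in S^m$. Thus $\star$ has gap $\Delta/4$, and every sphere point outside $C_v$ has gap at least $r^2/2$.

The rules for $f_{-\Delta}$ and $o_v$ differ only on queries that involve a sphere point outside $C_v$. Each round with such a query is charged at least $r^2/2$, so the truthful profile has at most $2R/r^2$ of them in expectation. By (17) and (19), the relative entropy between the two laws is at most $\Delta^2R/(4r^2)\le1/16$. Their total variation distance is therefore at most $1/4$.

Let $Z\le T$ count the rounds that explore or implement $\star$. Its expectation under the truthful profile is at most $4R/\Delta$. Hence $\mathbb E_vZ\le4R/\Delta+T/4$. Since $Y_g\ge T-Z$,
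$$\frac\Delta2\,\mathbb E_vY_g\ge\frac38T\Delta-2R.\tag{22}$$

Combining (20), (21), and (22) gives
$$(n+2)(G+3R)\ge\tfrac38T\Delta.$$
Substituting $\Delta\ge c_0r/(2\sqrt R)$ and $n=\mathcal O(\log T)$ proves (2). ∎
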